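# Minimax estimation of a conditional copula under right censoring: the price of a rough censoring law

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the minimax rate for estimating the conditional copula of $(Y_1,Y_2)$ at an interior covariate value, when $Y_1$ is right censored and the covariates form a regular grid in $[0,1]^d$. The copula, the two margins and the censoring law have Hölder smoothness $\gamma,\alpha_1,\alpha_2>0$ and $\beta\ge0$ in the covariate. The copula is sufficiently smooth in its own arguments, and the loss is uniform on a rectangle covered by the follow-up. The rate is
$$n^{-\gamma/(2\gamma+d)}+n^{-2\min(\alpha_1,\alpha_2)/d}+n^{-(\alpha_1+\beta)/d}.$$
Thus the censoring law limits every estimator, although it factors out of the likelihood. Its effect depends on the copula. If the hazard of $Y_1$ depends on $Y_2$ at all times, uniformly over the model, then $\alpha_1+\beta$ improves to $\max(\alpha_1,\alpha_2)+\beta$. In shrinking neighbourhoods of a smooth truncation-invariant copula, the last term disappears. One estimator attains all three rates without knowing $\beta$.

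**MSC subject classifications:** Primary 62G05, 62C20; secondary 62H05, 62N01.

**Keywords and phrases:** Conditional copula, fixed design, minimax rate, survival analysis, truncation invariance.

## 1. Introduction

Let $Y_1$ be a survival time, $Y_2$ a second outcome and $X$ a covariate. When the conditional margins $F_{1x}$ and $F_{2x}$ are continuous,
$$\mathbb P(Y_1\le y_1,Y_2\le y_2\mid X=x)=\mathcal C_x\{F_{1x}(y_1),F_{2x}(y_2)\}$$
for a unique copula $\mathcal C_x$. This *conditional copula* separates the effect of $X$ on the association from its effect on each outcome. In survival studies one observes $Y_2$, $T=\min(Y_1,C)$ and $\delta=\mathbb I(Y_1\le C)$. Given $X=x$, the censoring time $C$ has distribution function $G_x$ and is independent of $(Y_1,Y_2)$.

For complete data, kernel estimators of $\mathcal C_x$ were developed in [7] and [17]. A copula that does not vary with $x$ is treated in [11], under margins with more than three derivatives. For censored data, parametric families with a covariate-dependent parameter are fitted in [6] and [15].

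Our starting point is the fully nonparametric estimator of Bouezmarni, Camirand Lemyre and El Ghouch [3]. In a fixed design with a scalar covariate, they reweight the uncensored observations using Beran's estimator [1] of $G_x$. They obtain the rate $n^{-2/5}$ when the joint law and the censoring law are twice differentiable in $x$. Their limit depends on the bandwidth used for $G_x$, and its bias involves derivatives of $G_x$ and of the margins.

Does this dependence on $G_x$ belong to the estimator or to the problem? Since $G_x$ factors out of the likelihood, one might expect its smoothness to be irrelevant. The question matters because follow-up can change abruptly with a covariate such as the date of entry.

We answer it for a regular grid design in any dimension $d$. Let $\mathcal C_x,F_{1x},F_{2x},G_x$ have Hölder smoothness $\gamma,\alpha_1,\alpha_2,\beta$ in $x$, where $\beta=0$ allows $G_x$ to vary arbitrarily. Put $\alpha=\alpha_1\wedge\alpha_2$ and
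$$r_n(\lambda)=n^{-\gamma/(2\gamma+d)}+n^{-2\alpha/d}+n^{-(\lambda+\beta)/d},$$
the last term being absent when $\lambda=\infty$. We assume that the copula has sufficiently many derivatives in its own arguments, and we measure the error uniformly on a rectangle covered by the follow-up. The minimax rates are then as follows, with no logarithmic gap.

| Class of copulas | Minimax rate |
|---|---|
| The whole model | $r_n(\alpha_1)$ |
| The hazard of $Y_1$ depends on $Y_2$ at all times, uniformly | $r_n(\alpha_1\vee\alpha_2)$ |
| A shrinking neighbourhood of a regular truncation-invariant copula | $r_n(\infty)$ |

A copula is *truncation invariant* if it is unchanged by conditioning on survival of $Y_1$ beyond any time. Up to a reflection, this is the class studied in [5]. It contains the Clayton survival copulas. Regularity is a smoothness and nondegeneracy condition defined in Section 3.2.

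The three rates have a common cause. An estimating equation can be protected, for every censoring law, against first-order errors in the margin of $Y_2$. If dependence persists, it can instead be protected against errors in the margin of $Y_1$. Protection against both requires truncation invariance.

To our knowledge, no minimax rates were available for this problem. The closest results concern other parameters. The term $n^{-2\alpha/d}$ is analogous to the effect of a rough mean on variance estimation [4, 18], and we borrow differencing and random perturbations at the design points from that work. Exponents that add two smoothness indices, and the relevance of a factor that drops out of the likelihood, are known for missing data and treatment effects [9, 10, 12, 13, 14]. Unbiased estimation of Taylor polynomials is also classical [2, 12]. What is new here is the way the copula determines which margin interacts with the censoring, together with the estimator and the lower bound construction that establish it.

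Section 2 constructs the estimator and Section 3 states the results. Examples and a discussion follow in Sections 4 and 5. Appendix A lists the assumptions, Appendices B and C contain the proofs, and Appendix D collects auxiliary lemmas.

## 2. A censoring-robust estimator of $\mathcal C_x$

Let $n=\ell^d$. We observe independent triples $(T_i,\delta_i,Y_{2i})$ at the points $x_i=i/\ell$, $i\in\{1,\dots,\ell\}^d$, and estimate $\mathcal C_{x_0}$ for a fixed $x_0\in(0,1)^d$. Two scales are used:
$$h=n^{-1/(2\gamma+d)},\qquad g=n^{-1/d}.$$
Write $N_i(t)=\mathbb I(T_i\le t,\delta_i=1)$ and $R_i(t)=\mathbb I(T_i\ge t)$. The horizon $\mathfrak t$, the constants $s_0,s_1,v_0,K,L$ and the rectangles $\mathcal R,\mathcal R_0,\mathcal T$ are specified in Appendix A. Throughout, $n$ is sufficiently large.

### 2.1. The copula as seen from the risk set

Let $\Lambda_x=-\log(1-F_{1x})$ and
$$A_x(s,q)=e^s\{q-\mathcal C_x(1-e^{-s},q)\},\qquad a_x=A_x-\partial_sA_x. \tag{2.1}$$
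At $(s,q)=(\Lambda_x(t),F_{2x}(y))$, these are the probabilities of $Y_2\le y$ given $Y_1>t$ and given $Y_1=t$, respectively. They are the ingredients of the time-dependent ROC curves of [8]. Note that $A_x(0,q)=q$. The quantity that governs the effect of censoring is
$$J_x=\partial_s\Big(\frac{\partial_sA_x}{\partial_qA_x}\Big). \tag{2.2}$$

We use $M=\lceil4L^2\rceil$ thresholds for $Y_2$ at once. Divide $[3v_0/2,1-3v_0/2]$ into closed intervals $V_1,\dots,V_M$ of equal length. Let $V_p^+$ be the set of points of $[v_0,1-v_0]$ within $1/M$ of $V_p$, and put $\Xi=[0,s_1]\times\prod_pV_p^+$. A function $A$ on $\mathcal R$ is also regarded as the $\mathbb R^M$-valued function
$$A(\xi)=\{A(s,q_p)\}_{p\le M},\qquad \xi=(s,q_1,\dots,q_M)\in\Xi.$$

Fix a smooth $\chi:\mathbb R\to\mathbb R$ with $\chi(z)=1/z$ for $z\ge1/(4L^2)$. Given a candidate $A$, let $a=A-\partial_sA$ and define
$$\kappa_q=\operatorname{diag}\{\partial_qa\,\chi(\partial_qA)\},\qquad w=\partial_sa-\kappa_q\partial_sA,$$
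$$\kappa=\kappa_q+\mathbb I(\alpha_2>\alpha_1)\,\chi(|\partial_sA|^2)\,w\,(\partial_sA)^\top,\qquad \omega=Da-\kappa DA. \tag{2.3}$$
Here $D$ is the derivative in $\xi$. We write $\omega=(\omega_1,\omega_2)$, where $\omega_1$ is the column corresponding to $s$.

We shall compare the residuals of failing subjects with $\kappa$ times the residuals of subjects at risk. An error $e$ in the margins then leaves the first-order bias $\omega e$. The choice (2.3) removes the part due to the rougher margin when it can.

### 2.2. Pilot and local estimators

Let $\mathcal N=\{i:\|x_i-x_0\|_\infty\le h\}$. Denote by $\widehat F$, $\bar N$ and $\bar R$ the averages over $\mathcal N$ of $\mathbb I(Y_{2i}\le\cdot)$, $N_i$ and $R_i$. With $p_0=e^{-s_1}/L$, set
$$\widehat H=\bar R\vee p_0,\qquad \widehat\Lambda(t)=s_1\wedge\int_0^t\frac{d\bar N}{\widehat H}.$$
For $t\le\mathfrak t$ and $y\in\mathcal Y=\{y\in\mathbb R^M:\widehat F(y_p)\in V_p\text{ for all }p\}$, let
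$$\widehat\xi(t,y)=(\widehat\Lambda(t),\widehat F(y_1),\dots,\widehat F(y_M)),\qquad I_i(y)=\{\mathbb I(Y_{2i}\le y_p)\}_{p\le M}.$$

These pilots are consistent but may be badly biased. We complement them with noisy estimators of very small bias. Let $m=\lceil\alpha_1\vee\alpha_2\rceil$ and $l_j=(-1)^{j-1}\binom mj$. For a *channel* $r\in\{1,\dots,3K+2\}$ and $1\le k\le k_n=\lceil\log^2n\rceil$, the $k$th *stencil* of subject $i$ consists of the subjects
$$i(r,k,j)=i+(j\sigma_{rk},0,\dots,0),\qquad 1\le j\le m,$$
where $\sigma_{rk}=1+(m+1)\{r+(3K+2)(k-1)\}$. Reduction modulo $m+1$ shows that the stencils of $i$ are disjoint. None contains $i$.

Let $U_{irk}(t)$ indicate that stencil $k$ is the first in channel $r$ whose members are all at risk at time $t$. Define
$$\Lambda_i^r(t)=\sum_{k\le k_n}\sum_{j\le m}l_j\int_0^tU_{irk}\,dN_{i(r,k,j)},$$
$$F_i^r=\sum_{j\le m}l_jI_{i(r,1,j)},\qquad H_i^r=\sum_{j\le m}l_jR_{i(r,1,j)},\qquad \xi_i^r=(\Lambda_i^r,F_i^r).$$
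For fixed $i$, the channels and subject $i$ are mutually independent. For a smooth function $f$ on $\Xi$, put
$$f^\sharp=\sum_{k=0}^K\frac1{k!\binom Kk}\sum_{1\le r_1<\dots<r_k\le K}D^kf(\widehat\xi)\big[\xi_i^{r_1}-\widehat\xi,\dots,\xi_i^{r_k}-\widehat\xi\big]. \tag{2.4}$$
Define $f^\flat$ in the same way from channels $K+1,\dots,2K$. The remaining channels give
$$W_i=\frac1{\widehat H}\sum_{k=0}^{K-1}\prod_{r=2K+1}^{2K+k}\Big(1-\frac{H_i^r}{\widehat H}\Big),\qquad \widetilde H_i=H_i^{3K+1},\qquad\widetilde\Lambda_i=\Lambda_i^{3K+2}.$$
The weight $W_i$ estimates $1/\mathbb P(T_i\ge t)$.

### 2.3. The estimating function

Let $\bar\Lambda_i$ and $\bar F_i$ be the averages of $\Lambda_i^r$ and $F_i^r$ over $r\le K$. Their errors are estimated by the vector
$$E_i(t,y)=\Big(\int_0^tW_i\,(dN_i-R_i\,d\bar\Lambda_i),\ I_i(y)-\bar F_i(y)\Big)\in\mathbb R^{1+M}.$$
The contribution of subject $i$ is
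$$\psi_i(A;t,y)=\int_0^t(I_i-a^\sharp)\,dN_i-\int_0^t\{\kappa^\sharp I_i-(\kappa A)^\sharp\}R_i\,d\widetilde\Lambda_i-\int_0^t\omega^\flat E_i\widetilde H_i\,d\widetilde\Lambda_i. \tag{2.5}$$

We fit $A_x$ by a local polynomial in $x$. Let $z_i$ be the vector of monomials $\{(x_i-x_0)/h\}^k$ with multi-indices $|k|<\gamma$. Let $\mathcal B$ be the set of vectors $\mathbf A=(A^{(k)})_{|k|<\gamma}$ such that $\|A^{(k)}\|_{C^{2K}(\mathcal R)}\le L$ and $A^{(k)}(0,q)=q\,\mathbb I(k=0)$. Set
$$S_n(\mathbf A;t,y)=\frac1{|\mathcal N|}\sum_{i\in\mathcal N}z_i\,\psi_i(z_i^\top\mathbf A;t,y)^\top.$$

Choose $\widehat{\mathbf A}\in\mathcal B$ to minimize $\sup_{t\le\mathfrak t,\,y\in\mathcal Y}|S_n|$ to within $1/n$. For measurability, take the first such element in a fixed $C^{K+2}$-dense sequence. Inverting (2.1) gives the estimator
$$\widehat{\mathcal C}(u,v)=v-(1-u)\widehat A^{(0)}\{-\log(1-u),v\}.$$
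The construction does not involve $\beta$.

## 3. Main theoretical results

Let $\mathcal P$ be the class of models satisfying $(\mathcal C_1)$–$(\mathcal C_4)$ in Appendix A. Let $\mathcal P_{\mathcal D}$ be the subclass that also satisfies the persistent dependence condition $(\mathcal D)$. The supremum norm on $\mathcal T$ is denoted by $\|\cdot\|_{\mathcal T}$.

### 3.1. Risk of $\widehat{\mathcal C}$

**Theorem 3.1.** *Let $\Omega(P)=\sup_x\sup_{\mathcal R}|J_x|$. Uniformly in $P\in\mathcal P$,*
$$\mathrm E_P\|\widehat{\mathcal C}-\mathcal C_{x_0}\|_{\mathcal T}\lesssim r_n(\infty)+\Omega(P)\,n^{-(\alpha_1+\beta)/d}.$$
*Uniformly in $P\in\mathcal P_{\mathcal D}$, the same bound holds with $\alpha_1+\beta$ replaced by $(\alpha_1\vee\alpha_2)+\beta$.*

The factor $\Omega(P)$ is bounded on $\mathcal P$. To interpret it, take a copula that is smooth with positive density on $[0,1)\times(0,1)$. Conditioning on $\Lambda(Y_1)>t$ replaces $A$ by the function $A^{[t]}$ determined by $A^{[t]}\{s,A(t,q)\}=A(s+t,q)$. Truncation invariance therefore means that
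$$A(s+t,q)=A\{s,A(t,q)\}.$$
Differentiating at $t=0$ gives $\partial_sA(s,q)=\partial_sA(0,q)\,\partial_qA(s,q)$, that is, $J=0$. Conversely, this transport equation makes $A$ the flow of the vector field $\partial_sA(0,\cdot)$. Hence $J$ vanishes identically if and only if the copula is truncation invariant.

### 3.2. Local minimax rates

Call a copula $\mathcal C$ *regular* if it is $C^\infty$ with positive density on $[0,1)\times[v_0,1-v_0]$, and neither $\partial_u^2\mathcal C$ nor $\partial_v^2\mathcal C$ vanishes identically on $\mathcal T$. Associate $A$ and $J$ with $\mathcal C$ by (2.1) and (2.2). Call $\mathcal C$ *persistent* if, for each $s\in[0,s_1]$, the function $\partial_sA(s,\cdot)$ is not identically zero on $[2v_0,1-2v_0]$.

Define the neighbourhood and its minimax risk by
$$\mathcal P_n(\mathcal C)=\Big\{P\in\mathcal P:\sup_x\|A_x-A\|_{C^2(\mathcal R)}\le r_n(\alpha_1)\Big\},$$
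$$\mathfrak R_n(\mathcal C)=\inf_{\widetilde{\mathcal C}}\sup_{P\in\mathcal P_n(\mathcal C)}\mathrm E_P\|\widetilde{\mathcal C}-\mathcal C_{x_0}\|_{\mathcal T}.$$
The infimum is over all estimators. The margins and the censoring law are not localized.

**Theorem 3.2.** *Let $\mathcal C$ be regular, and let $L$ be sufficiently large given $\mathcal C$ and the other constants. In (b) and (c), assume also that $\mathcal C$ is $C^\infty$ with positive density on $[0,1)\times[0,1]$.*

*(a) If $J=0$ on $\mathcal R$, then $\mathfrak R_n(\mathcal C)\asymp r_n(\infty)$.*

*(b) If $J$ is not identically zero on $\mathcal R_0$, then $\mathfrak R_n(\mathcal C)\gtrsim r_n(\alpha_1\vee\alpha_2)$. If $\mathcal C$ is also persistent, then $\mathfrak R_n(\mathcal C)\asymp r_n(\alpha_1\vee\alpha_2)$.*

*(c) If there is $u_*>0$ such that $\mathcal C(u,v)=uv$ on $[0,u_*]\times[0,1]$, then $\mathfrak R_n(\mathcal C)\asymp r_n(\alpha_1)$.*

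*Each of the three exact rates is attained by $\widehat{\mathcal C}$.*

### 3.3. Global minimax rates

Section 4 exhibits copulas of each type. Theorems 3.1 and 3.2 therefore give the following.

**Corollary 3.3.** *For sufficiently large $L$, the minimax risk for $\mathcal C_{x_0}$ under the loss $\|\cdot\|_{\mathcal T}$ is of order $r_n(\alpha_1)$ over $\mathcal P$, and of order $r_n(\alpha_1\vee\alpha_2)$ over $\mathcal P_{\mathcal D}$.*

**Remark 3.4.**

1. Take $d=1$ and $\gamma=2$, as in [3]. The rate $n^{-2/5}$ is attainable over $\mathcal P$ if and only if $\alpha_1,\alpha_2\ge1/5$ and $\alpha_1+\beta\ge2/5$. In particular, $G_x$ need not be continuous in $x$ when $\alpha_1\ge2/5$ and $\alpha_2\ge1/5$.
2. If $\alpha_1=\alpha_2$, arbitrary censoring halves the nuisance exponent, from $2\alpha/d$ to $\alpha/d$. Under persistent dependence there is no such loss once either margin is twice as smooth as the other.
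3. The lower bounds for the two nuisance terms use copulas that do not depend on $x$. The censoring term in (c) remains even if $F_{2x}$ is known.

## 4. Illustrative examples

**Clayton survival copulas.** For the gamma frailty model with parameter $\theta>0$,
$$\{1-A(s,q)\}^{-\theta}-1=e^{-\theta s}\{(1-q)^{-\theta}-1\}.$$
This is a flow, so $J=0$. The copula is regular when $v_0>0$, and part (a) applies.

**Other classical families.** Let $\mathcal C$ be analytic with positive density on the closed unit square, and different from the independence copula. It is regular, because a copula that is linear in either argument equals $uv$.

In the variable $u=1-e^{-s}$, the ratio $\partial_sA/\partial_qA$ equals $(1-u)\partial_uA/\partial_qA$, which tends to zero as $u\to1$. If $J$ vanished on $\mathcal R_0$, analyticity would make this ratio constant in $u$, hence zero. That would force independence, so $J\not\equiv0$ on $\mathcal R_0$.

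Suppose also that $\partial_u\mathcal C(u,v)$ is monotone in $u$ for each $v$. It is then strictly monotone for some $v\in(2v_0,1-2v_0)$. Since $A$ averages $a$ over later times, $\partial_sA=A-a$ never vanishes at this $v$, and $\mathcal C$ is persistent. Thus the exact rate in (b) holds for the Frank, Plackett, Farlie–Gumbel–Morgenstern and Ali–Mikhail–Haq copulas, at every interior parameter value other than independence.

**A delayed effect.** Let $\mathcal C(u,v)=uv+\eta(u)v(1-v)$, where $\eta\ne0$ is smooth, has compact support in $(0,1-e^{-s_0})$, and satisfies $|\eta'|<1$. Here $Y_2$ becomes prognostic only after some time, and part (c) applies.

## 5. Conclusion and discussion

A rough censoring law is a real obstacle to estimating a conditional copula, and the function $J$ measures it. The fully observed variable can reduce the obstacle. As long as $Y_2$ is prognostic, its distribution among survivors reveals how much of the population has failed. Smoothness of $F_{2x}$ can then replace smoothness of $F_{1x}$ in the censoring term.

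The results have several limits. They concern a regular grid, and we make no claim for random designs. We require much less smoothness of the nuisance functions than [3], but more smoothness of the copula in $(u,v)$, up to the edge $u=0$. This excludes the Gaussian copula. The cases of Theorem 3.2 are not exhaustive: when dependence vanishes at isolated times, we may only be able to place the rate between $r_n(\alpha_1\vee\alpha_2)$ and $r_n(\alpha_1)$. Finally, $\widehat{\mathcal C}$ was built to establish rates, and we have not studied its computation or limit law.

## Appendix A. Assumptions

Fix $\gamma,\alpha_1,\alpha_2>0$, $\beta\ge0$, $\mathfrak t>0$, $0<s_0<s_1$, $v_0\in[0,1/6]$, $L\ge1$, and an integer
$$K\ge\max\{4,\ \gamma/(\alpha\wedge1),\ 1+2\gamma/d\}.$$
Put
$$\mathcal R=[0,s_1]\times[v_0,1-v_0],\qquad\mathcal R_0=[0,s_0]\times[2v_0,1-2v_0],$$
$$\mathcal T=[0,1-e^{-s_0}]\times[2v_0,1-2v_0].$$
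The choice $v_0=0$ gives a full strip, as in [3].

A map from $[0,1]^d$ to a Banach space is called *$\lambda$-Hölder* if its derivatives of order less than $\lambda$ have norm at most $L$, and those of order $\lceil\lambda\rceil-1$ are Hölder with exponent $\lambda-\lceil\lambda\rceil+1$ and constant $L$. Nothing is required when $\lambda=0$.

$(\mathcal C_1)$ Given $X=x$, the variables $Y_1>0$ and $Y_2$ have continuous distribution functions, and $C\in[0,\infty]$ is independent of $(Y_1,Y_2)$.

$(\mathcal C_2)$ For all $x$, $s_0\le\Lambda_x(\mathfrak t)\le s_1$ and $\mathbb P(C\ge\mathfrak t\mid X=x)\ge1/L$.

$(\mathcal C_3)$ The map $x\mapsto F_{1x}$ is $\alpha_1$-Hölder in the total variation norm $\|\cdot\|_{\rm TV}$ on $[0,\mathfrak t]$. The maps $x\mapsto F_{2x}$ and $x\mapsto G_x$ are respectively $\alpha_2$- and $\beta$-Hölder in the supremum norm.

$(\mathcal C_4)$ The map $x\mapsto A_x$ is $\gamma$-Hölder in $C^{2K}(\mathcal R)$, and $\partial_qA_x\ge1/L$ on $\mathcal R$.

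The next condition says that, at every time, the law of $Y_2$ differs between failures and survivors.

$(\mathcal D)$ For all $x$ and $s\in[0,s_1]$, $\max_{2v_0\le q\le1-2v_0}|\partial_sA_x(s,q)|\ge1/L$.

## Appendix B. Proof of Theorem 3.1

All implied constants are uniform over $\mathcal P$. The subscripts $i$ and $0$ stand for $x_i$ and $x_0$. Put $\beta'=\beta\wedge\alpha_1$ and
$$H_i(t)=\mathbb P(T_i\ge t)\ge p_0,\qquad \xi_i(t,y)=(\Lambda_i(t),F_{2i}(y_1),\dots,F_{2i}(y_M)).$$
As in [3], $\mathbb E$ denotes expectation with estimated arguments held fixed. Here these are the pilots, $y$ and $\mathbf A$.

Take $Z_0$ from Lemma D.2, and set
$$\vartheta=c_1(h^{\alpha\wedge1}+Z_0),\qquad \rho=h^\gamma+g^{2\alpha}+Z_0.$$
For a large enough constant $c_1$, the variable $\vartheta$ bounds $g^\alpha$, $\|\Lambda_i-\Lambda_0\|_{\rm TV}$ and the pairwise distances between $\widehat\xi,\xi_i,\xi_0$, for all $i\in\mathcal N$. The choice of $K$ gives $\vartheta^K\lesssim\rho$.

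We may assume that $\vartheta\le1/M$ and, if $v_0>0$, that $\vartheta\le v_0/2$. Otherwise the loss, being bounded, is $O(\vartheta^K)=O(\rho)$. Under this restriction, $\widehat\xi$, $\xi_i$ and $\xi_0$ lie in $\Xi$ for all $t\le\mathfrak t$ and $y\in\mathcal Y$.

Let $\Omega_j$ be the supremum of $|\omega_j|$ over $\Xi$ and over the true functions $A_x$, and put
$$B_n=\Omega_1g^{\alpha_1+\beta}+\Omega_2g^{\alpha_2+\beta}.$$

### Appendix B.1. Expansion of $\mathbb E\psi_i$

Let $A$ be a candidate with bounded $C^{2K}$ norm, and let $\Delta=A_{x_i}-A$. Denote by $|\Delta|_i$ the supremum of its derivatives of order at most two along $\xi_i(\cdot,y)$. We show that
$$\mathbb E\psi_i(A;t,y)=\int_0^tH_i\{\Delta-\kappa\Delta-\partial_s\Delta\}(\xi_i)\,d\Lambda_i+O(\rho+B_n+\vartheta|\Delta|_i). \tag{B.1}$$

By $(\mathcal C_1)$ and (2.1),
$$\mathbb E\,dN_i=H_i\,d\Lambda_i,\qquad\mathbb E(I_iR_i)=H_iA_{x_i}(\xi_i),\qquad\mathbb E(I_i\,dN_i)=H_ia_{x_i}(\xi_i)\,d\Lambda_i. \tag{B.2}$$
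Let $e=(e_1,e_2)=\xi_i-K^{-1}\sum_{r\le K}\mathbb E\xi_i^r$. Lemma D.1 gives $\|e_1\|_{\rm TV}\lesssim g^{\alpha_1}$ and $|e_2|\lesssim g^{\alpha_2}$. Also $e_1(0)=0$.

Let $f$ be any of $a,\kappa,\kappa A,\omega$. Each has bounded $C^{K+1}$ norm. Expression (2.4) is symmetric in $\xi_i^1,\dots,\xi_i^K$ and affine in each of them. By independence, its expectation is its value at their means.

On the diagonal, (2.4) equals the Taylor polynomial $T_f$ of degree $K$ at $\widehat\xi$. By symmetry, its derivative there in each argument is $DT_f/K$. Expanding about $(\xi_i,\dots,\xi_i)$ gives $\mathbb Ef^\sharp=T_f(\xi_i)-DT_f(\xi_i)e+O(g^{2\alpha})$. Both $T_f-f$ and its derivative are $O(\vartheta^K)$ at $\xi_i$, so
$$\mathbb Ef^\sharp=f(\xi_i)-Df(\xi_i)e+O(\rho). \tag{B.3}$$
The same argument gives $\mathbb E\omega^\flat=\omega(\xi_i)+O(g^\alpha+\rho)$. In the rest of this subsection, functions of $\xi$ are evaluated at $\xi_i$.

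By (B.2), (B.3) and independence, the first integral in (2.5) has mean
$$\int_0^tH_i(\Delta-\partial_s\Delta+Da\,e)\,d\Lambda_i+O(\rho). \tag{B.4}$$
In the second integral, the product rule gives
$$\mathbb E[\{\kappa^\sharp I_i-(\kappa A)^\sharp\}R_i]=H_i(\kappa\Delta+\kappa DA\,e)+O(\rho+g^\alpha|\Delta|_i).$$
Replacing $d\,\mathbb E\widetilde\Lambda_i$ by $d\Lambda_i$ costs $O\{g^{\alpha_1}(|\Delta|_i+g^\alpha+\rho)\}$. The second integral therefore has mean
$$\int_0^tH_i(\kappa\Delta+\kappa DA\,e)\,d\Lambda_i+O(\rho+\vartheta|\Delta|_i). \tag{B.5}$$

For the third integral, Lemmas D.1 and D.2 give
$$H_i\,\mathbb EW_i=1-(1-H_i/\widehat H)^K+O(g^{\beta'})=1+O(g^{\beta'}+\rho).$$
Here we used $h^{K\beta'}\le g^{\beta'}$ if $\beta'\le1$, and $h^K\le h^\gamma$ otherwise. The first component of $\mathbb EE_i$ is thus
$$\int_0^tH_i\,\mathbb EW_i\,de_1=e_1(t)+O(g^{\alpha_1+\beta'}+\rho),$$
and the remaining components equal $e_2$. Moreover, $\mathbb E\widetilde H_i=H_i+O(g^{\beta'})$. The four factors $\omega^\flat,E_i,\widetilde H_i,\widetilde\Lambda_i$ use disjoint sets of observations. Hence the third integral has mean
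$$\int_0^tH_i\,\omega e\,d\Lambda_i+O\Big(\rho+\sum_{j=1}^2g^{\alpha_j+\beta'}\sup_{[0,\mathfrak t]}|\omega_j(\xi_i)|\Big). \tag{B.6}$$

The matrix $\omega$ is a smooth function of the derivatives of $A$ of order at most two, so $|\omega_j(\xi_i)|\le\Omega_j+O(|\Delta|_i)$. Also $g^{\alpha_j+\beta'}\le g^{\alpha_j+\beta}+g^{2\alpha}$. Subtract (B.5) and (B.6) from (B.4). The terms in $e$ cancel by the definition of $\omega$, which proves (B.1).

### Appendix B.2. Inversion of the estimating equation

The vector $\mathbf A^\circ=(h^{|k|}\partial_x^kA_{x_0}/k!)_{|k|<\gamma}$ belongs to $\mathcal B$, and $\|A_{x_i}-z_i^\top\mathbf A^\circ\|_{C^{2K}}\lesssim h^\gamma$. By (B.1), $|\mathbb ES_n(\mathbf A^\circ)|\lesssim\rho+B_n$. The definition of $\widehat{\mathbf A}$ then gives, with $Z$ as in Lemma D.3,
$$\sup_{t\le\mathfrak t,\,y\in\mathcal Y}|\mathbb ES_n(\widehat{\mathbf A};t,y)|\lesssim\rho+B_n+Z. \tag{B.7}$$

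Let $V$ be the closure of $\{F_{2x_0}(y_p):y\in\mathcal Y,\ p\le M\}$. Almost surely, $\widehat F$ has jumps $1/|\mathcal N|$ and so visits every $V_p$. By our restriction on $\vartheta$, the set $V$ is an interval with
$$[2v_0,1-2v_0]\subset V\subset[v_0,1-v_0].$$
Thus $\mathcal R'=[0,\Lambda_0(\mathfrak t)]\times V$ contains $\mathcal R_0$.

Put $\boldsymbol\Delta=\mathbf A^\circ-\widehat{\mathbf A}$, $\mathfrak d(s)=\sup_{q\in V}|\boldsymbol\Delta(s,q)|$ and $\bar{\mathfrak d}=\sup_{\mathcal R'}|\boldsymbol\Delta|$. Let $|\boldsymbol\Delta|_*$ be the supremum of the derivatives of order at most two over the points of $\mathcal R$ within $\vartheta$ of $\mathcal R'$.

Apply (B.1) with $\Delta=z_i^\top\boldsymbol\Delta+O(h^\gamma)$. Replace $\xi_i$ by $\xi_0$ in $\Delta$ and $\partial_s\Delta$, and replace $d\Lambda_i$ by $d\Lambda_0$. This costs $O(\rho+\vartheta|\boldsymbol\Delta|_*)$. Since $\kappa$ is bounded, the columns of (B.7) show that, for all $q\in V$,
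$$\Big|\int_0^t\Gamma\,\partial_s\boldsymbol\Delta(\Lambda_0,q)\,d\Lambda_0\Big|\lesssim\int_0^{\Lambda_0(t)}\mathfrak d(s)\,ds+\rho+B_n+Z+\vartheta|\boldsymbol\Delta|_*, \tag{B.8}$$
where $\Gamma(t)=|\mathcal N|^{-1}\sum_{i\in\mathcal N}H_i(t)z_iz_i^\top$.

The smallest eigenvalue of $\Gamma$ is bounded below, because $H_i\ge p_0$ and $h/g\to\infty$. Each $H_i$ is monotone, so $\Gamma$ and $\Gamma^{-1}$ have uniformly bounded variation. Neither fact requires smoothness of $G_x$.

Let $U(t)$ be the integral on the left of (B.8). Since $\boldsymbol\Delta(0,q)=0$, integration by parts gives
$$|\boldsymbol\Delta\{\Lambda_0(t),q\}|=\Big|\int_0^t\Gamma^{-1}dU\Big|\lesssim\sup_{[0,t]}|U|.$$
Take the supremum over $q$ and apply Gronwall's inequality to obtain
$$\bar{\mathfrak d}\lesssim\rho+B_n+Z+\vartheta|\boldsymbol\Delta|_*. \tag{B.9}$$

### Appendix B.3. Conclusion of the proof

The sides of $\mathcal R'$ are bounded below, and $\|\boldsymbol\Delta\|_{C^{2K}}\lesssim1$. By the Landau–Kolmogorov interpolation inequality, the derivatives of order $l\le2K$ are $O(\bar{\mathfrak d}^{\,1-l/(2K)})$ on $\mathcal R'$. Taylor expansion from the nearest point of $\mathcal R'$ gives
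$$|\boldsymbol\Delta|_*\lesssim(\bar{\mathfrak d}^{\,1/(2K)}+\vartheta)^{2K-2}\lesssim\bar{\mathfrak d}^{\,1-1/K}+\vartheta^{2K-2}.$$
By Young's inequality, $\vartheta\bar{\mathfrak d}^{\,1-1/K}$ is at most an arbitrarily small multiple of $\bar{\mathfrak d}$ plus $O(\vartheta^K)$. Hence (B.9) yields $\bar{\mathfrak d}\lesssim\rho+B_n+Z$. Taking expectations and using Lemmas D.2 and D.3,
$$\mathrm E\|\widehat{\mathcal C}-\mathcal C_{x_0}\|_{\mathcal T}\lesssim h^\gamma+g^{2\alpha}+B_n.$$

It remains to bound $B_n$. For a true function $A=A_x$ we have $\chi(\partial_qA)=1/\partial_qA$, and (2.2) gives $w_p=-(J_x\partial_qA)(s,q_p)$. In particular, $|w|\lesssim\Omega(P)$.

If $\alpha_2\le\alpha_1$, then $\omega_1=w$ and $\omega_2=0$, and both assertions follow. If $\alpha_2>\alpha_1$, then
$$\omega_1=\{1-|\partial_sA|^2\chi(|\partial_sA|^2)\}\,w,\qquad\omega_2=-\chi(|\partial_sA|^2)\,w\,(\partial_sA)^\top\operatorname{diag}(\partial_qA).$$
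Both are $O\{\Omega(P)\}$, which gives the first assertion.

Finally, assume $(\mathcal D)$ and take $\xi\in\Xi$. Some $q_p$ lies within $2/M$ of a maximizer in $(\mathcal D)$, so
$$|\partial_sA(s,q_p)|\ge1/L-2L/M\ge1/(2L).$$
Thus $\omega_1=0$, and $B_n\lesssim\Omega(P)g^{\alpha_2+\beta}$. ∎

## Appendix C. Proof of Theorem 3.2

The upper bounds follow from Theorem 3.1. In (a), $\Omega(P)\lesssim r_n(\alpha_1)$ on $\mathcal P_n(\mathcal C)$, and $r_n(\alpha_1)g^{\alpha_1+\beta}\lesssim r_n(\infty)$. In the persistent case of (b), compactness gives $\mathcal P_n(\mathcal C)\subset\mathcal P_{\mathcal D}$ for large $L$ and $n$. Case (c) is immediate.

We prove the lower bounds one term at a time. Rescale time so that $s_0<\mathfrak t<s_1$. The *base model* has copula $\mathcal C$, unit exponential $F_1$, uniform $F_2$ on $[0,1]$, and $C=\infty$. Fix a smooth $\varphi$ supported in $(-1/2,1/2)^d$, with $0\le\varphi\le1=\varphi(0)$. Below, $c>0$ is a sufficiently small constant.

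### Appendix C.1. The term $h^\gamma$

Let $\Psi\ne0$ be smooth with compact support in the interior of $\mathcal T$. Replace the copula in the base model by
$$\mathcal C_x=\mathcal C+ch^\gamma\varphi\{(x-x_0)/h\}\Psi.$$
The density of $\mathcal C$ is bounded below on $\mathcal T$, so these are copulas. Both models belong to $\mathcal P_n(\mathcal C)$. Their Kullback–Leibler divergence is $O(c^2nh^{2\gamma+d})=O(c^2)$. Le Cam's two-point inequality gives $\mathfrak R_n(\mathcal C)\gtrsim h^\gamma$.

### Appendix C.2. A mixture lemma and the term $g^{2\alpha}$

**Lemma C.1.** *Let $(F_1^\theta,F_2^\theta,G^\theta)$ be a random triple satisfying $(\mathcal C_1)$ and $(\mathcal C_2)$. Suppose that its total variation distances from the base triple are uniformly $O(cg^{\alpha_1})$, $O(cg^{\alpha_2})$ and $O(cg^\beta)$. Combine it with the copula $\mathcal C$, and average the law of $(T,\delta,Y_2)$ over $\theta$. Suppose that this average is the law of an observation under a model $P^*\in\mathcal P_n(\mathcal C)$ that does not depend on $x$ and has copula $\mathcal C^*$. Then*
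$$\mathfrak R_n(\mathcal C)\ge\tfrac12\|\mathcal C^*-\mathcal C\|_{\mathcal T}.$$

*Proof.* Draw independent copies $\theta_i$ and set
$$F_{1x}=F_1+\sum_i\varphi\{(x-x_i)/g\}(F_1^{\theta_i}-F_1).$$
Define $F_{2x}$ and $G_x$ likewise, and keep $\mathcal C_x=\mathcal C$. The bumps have disjoint supports, so these are convex combinations of distribution functions and $(\mathcal C_2)$ holds. Scaling gives $(\mathcal C_3)$. Every realization therefore belongs to $\mathcal P_n(\mathcal C)$.

After averaging over the $\theta_i$, the whole sample has exactly its law under $P^*$. By the triangle inequality, the average risk of any estimator plus its risk under $P^*$ is at least $\|\mathcal C^*-\mathcal C\|_{\mathcal T}$. ∎

By regularity, there is a smooth $\eta$ with compact support in $(0,1-e^{-s_0})$ such that $\eta(u)^2\partial_u^2\mathcal C(u,v)\not\equiv0$ on $\mathcal T$. Let $\varepsilon=cg^{\alpha_1}$. Replace $F_1$ by $F_1\pm\varepsilon\eta(F_1)$, each sign having probability $1/2$. The average has the base margins and the copula
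$$\mathcal C^*(u,v)=\tfrac12\sum_\pm\mathcal C\{u\pm\varepsilon\eta(u),v\}=\mathcal C(u,v)+\tfrac12\varepsilon^2\eta(u)^2\partial_u^2\mathcal C(u,v)+O(\varepsilon^4).$$
The expansion holds in $C^{2K}$ on the rectangle corresponding to $\mathcal R$. Lemma C.1 gives $\mathfrak R_n(\mathcal C)\gtrsim g^{2\alpha_1}$. The same perturbation of $F_2$, supported in $(2v_0,1-2v_0)$, gives $\mathfrak R_n(\mathcal C)\gtrsim g^{2\alpha_2}$. This completes (a).

### Appendix C.3. Dependent censoring that looks independent

We make the subjects exposed to censoring fail slightly faster. We then alter their second margin so that the mixture is exactly a model with independent censoring.

Fix $\theta_0\in(0,s_0)$. In case (c), choose it so that $A(s,q)=q$ for $s\le2\theta_0$. Let $\nu$ be a smooth distribution function with support $[0,\theta_0]$ and positive density on $(0,\theta_0)$. For small $\varepsilon,b\ge0$, choose a random triple as follows.

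- With probability $1/2$, use the base triple.
- Otherwise draw $\theta$ from $\nu$. Give $Y_1$ the constant hazard $1+\varepsilon$, and give $Y_2$ a distribution function $Q(\theta,\cdot)$ to be determined. Let $C=\theta$ with probability $b$, and $C=\infty$ otherwise.

In the mixture, $H(t,y)=\mathbb P(T>t,Y_2\le y)$ equals
$$\tfrac12e^{-t}A(t,y)+\tfrac12e^{-(1+\varepsilon)t}\int\{1-b\,\mathbb I(\theta\le t)\}\,A\{(1+\varepsilon)t,Q(\theta,y)\}\,d\nu(\theta). \tag{C.1}$$
Write $\mathbb P(T\in dt,\delta=1,Y_2\le y)=f(t,y)\,dt$. The function $f$ is given by (C.1), with $a$ in place of $A$ and an extra factor $1+\varepsilon$ in the second term. We choose $Q$ to satisfy
$$A\{(1+\varepsilon)t,Q(t,y)\}=\frac{H(t,y)}{H(t,1)},\qquad(t,y)\in[0,\theta_0]\times[0,1]. \tag{C.2}$$

*Solving (C.2).* Extend $A$ smoothly beyond $q\in[0,1]$. Write $Q(t,y)=y+k(t,y)$. Let $k$ range over the Banach space of $C^{2K+3}$ functions on $[0,\theta_0]\times[0,1]$ that vanish at $y=0$ and $y=1$.

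The difference between the two sides of (C.2) is a smooth map of $(\varepsilon,b,k)$ into this space. It vanishes at $(0,b,0)$. Its derivative in $k$ at the origin is
$$k\longmapsto\partial_qA(t,y)\Big\{k(t,y)-\tfrac12\int k(\theta,y)\,d\nu(\theta)\Big\}.$$
This operator is invertible, because $\partial_qA>0$ and integration against $\nu$ is a projection. The implicit function theorem gives a locally unique solution, smooth in $(\varepsilon,b)$, with $\|k\|_{C^{2K+3}}\lesssim\varepsilon$. In particular, each $Q(\theta,\cdot)$ is a continuous distribution function within $O(\varepsilon)$ of $F_2$ in total variation. In case (c), direct substitution shows that the solution is $k=0$.

*Identifying the mixture.* By (C.2),
$$\mathbb P(T\in dt,\delta=0,Y_2\le y)=\mu(t)H(t,y)\,dt,\qquad\mu(t)=\frac{b\,\nu'(t)e^{-(1+\varepsilon)t}}{2H(t,1)}.$$
Put $1-G^*(t)=\exp(-\int_0^t\mu)$ and $S^*=H/(1-G^*)$. Then $-\partial_tS^*=f/(1-G^*)$, which is nonnegative and nondecreasing in $y$. Also $S^*(0,1)=1$ and $S^*(\infty,\cdot)=S^*(\cdot,0)=0$.

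Hence $S^*(t,y)=\mathbb P(Y_1^*>t,Y_2^*\le y)$ for some pair $(Y_1^*,Y_2^*)$. Censoring this pair independently with $G^*$ gives the subdensities $f$ and $\mu H$, and so reproduces the mixture exactly. The margins and copula of the pair satisfy
$$\Lambda^*(t)=\int_0^t\frac{f(s,1)}{H(s,1)}\,ds,\qquad F_2^*(y)=H(0,y),$$
$$A^*\{\Lambda^*(t),F_2^*(y)\}=\frac{H(t,y)}{H(t,1)},\qquad a^*\{\Lambda^*(t),F_2^*(y)\}=\frac{f(t,y)}{f(t,1)}. \tag{C.3}$$
At $\varepsilon=0$, both $\Lambda^*$ and $F_2^*$ are identity maps and $A^*=A$. By the inverse function theorem, $A^*=A^*_{\varepsilon,b}(s,q)$ is jointly $C^{2K+3}$ in its four arguments.

### Appendix C.4. Separation of the copulas

Let $\Delta_b=\partial_\varepsilon A^*_{\varepsilon,b}|_{\varepsilon=0}$. At $\varepsilon=0$, the second type of triple accounts for the fraction
$$\pi(t)=\frac{1-b\nu(t)}{2-b\nu(t)}$$
of the risk set, and $\partial_\varepsilon\Lambda^*(t)=\int_0^t\pi$.

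Each right side of (C.3) is a weighted average of quantities that coincide at $\varepsilon=0$. Derivatives of the weights therefore contribute nothing. The two averages also have the same weights at $\varepsilon=0$. Differentiating (C.3) thus gives
$$\Delta_b=e\,\partial_sA+\zeta\,\partial_qA,\qquad\Delta_b-\partial_s\Delta_b=e\,\partial_sa+\zeta\,\partial_qa.$$
Here $\zeta(s,q)$ is the weighted average of the derivatives of the second margins, minus $\partial_\varepsilon F_2^*(q)$. It is the same in both equations. The other coefficient is
$$e(s)=s\pi(s)-\int_0^s\pi=-b\int_0^s\frac{\theta\,d\nu(\theta)}{\{2-b\nu(\theta)\}^2}.$$
Eliminating $\zeta$ and using $a=A-\partial_sA$ gives $\partial_s(\Delta_b/\partial_qA)=Je$. Since $\Delta_b(0,q)=0$,
$$\Delta_b(s,q)=\partial_qA(s,q)\int_0^sJ(t,q)e(t)\,dt.$$

In particular $\Delta_0=0$. Taylor's formula now yields
$$\|A^*_{\varepsilon,b}-A\|_{C^{2K}(\mathcal R)}\lesssim\varepsilon^2+\varepsilon b,\qquad A^*_{\varepsilon,b}-A^*_{\varepsilon,0}=\varepsilon b\{\Theta+O(\varepsilon+b)\}, \tag{C.4}$$
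the second relation holding uniformly on $\mathcal R$, with
$$\Theta(s,q)=-\tfrac14\,\partial_qA(s,q)\int_0^sJ(t,q)\int_0^t\theta\,d\nu(\theta)\,dt.$$
The inner integral is positive for $t>0$. Hence $\Theta\not\equiv0$ on $\mathcal R_0$ whenever $J\not\equiv0$ there.

This condition on $J$ is assumed in (b). It also holds in (c). Otherwise $\partial_sA/\partial_qA$ would keep its initial value zero throughout $\mathcal R_0$, so that $\mathcal C(u,v)=uv$ on $\mathcal T$, contrary to regularity.

Take $b=cg^\beta$. Take $\varepsilon=cg^{\alpha_1\vee\alpha_2}$ in (b). In (c), where $F_2$ is not perturbed, take $\varepsilon=cg^{\alpha_1}$. In both cases $\varepsilon^2+\varepsilon b\le c^2r_n(\alpha_1)$. Moreover, $\Lambda^*(\mathfrak t)=\mathfrak t+O(\varepsilon)$ and $G^*(\mathfrak t)=O(b)$.

By the first relation in (C.4), Lemma C.1 applies to both $(\varepsilon,b)$ and $(\varepsilon,0)$. By the second, the two resulting copulas are at distance $\gtrsim\varepsilon b$ on $\mathcal T$. At least one is therefore at distance $\gtrsim\varepsilon b$ from $\mathcal C$. Thus $\mathfrak R_n(\mathcal C)\gtrsim\varepsilon b$, which completes (b) and (c). ∎

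## Appendix D. Auxiliary lemmas

All bounds below are uniform over $P\in\mathcal P$, $i\in\mathcal N$ and $t\le\mathfrak t$. Put $\varrho=1-p_0^m<1$.

**Lemma D.1.** *For every channel $r$, every $y$ and every $p\le M$,*
$$\|\mathrm E\Lambda_i^r-\Lambda_i\|_{\rm TV}\lesssim g^{\alpha_1},\qquad|\mathrm EF_i^r(y)_p-F_{2i}(y_p)|\lesssim g^{\alpha_2},\qquad|\mathrm EH_i^r-H_i|\lesssim g^{\beta'}.$$

*Proof.* The continuous functions of bounded variation that vanish at zero form a Banach algebra under $\|\cdot\|_{\rm TV}$. We have $\|F_{1x}\|_{\rm TV}\le1-e^{-s_1}<1$. The power series of $-\log(1-F)$ therefore shows that $x\mapsto\Lambda_x$ is $\alpha_1$-Hölder, with a larger constant. Similarly, the product $\{1-G_x(t-)\}\{1-F_{1x}(t)\}$ is $\beta'$-Hölder in the supremum norm.

For $\lambda\le m$, the $m$th difference with step $\sigma g$ of a $\lambda$-Hölder map is $O\{(\sigma g)^\lambda\}$. This proves the last two bounds.

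Next let $\pi_k(t)=\mathrm EU_{irk}(t)\le\varrho^{k-1}$. Independence of the subjects gives $\mathrm E(U_{irk}\,dN_{i(r,k,j)})=\pi_k\,d\Lambda_{i(r,k,j)}$. Consequently,
$$d(\mathrm E\Lambda_i^r-\Lambda_i)=\sum_{k\le k_n}\pi_k\,d\Big(\sum_jl_j\Lambda_{i(r,k,j)}-\Lambda_i\Big)-\Big(1-\sum_{k\le k_n}\pi_k\Big)d\Lambda_i.$$
Its total variation is $\lesssim\sum_k\varrho^{k-1}(kg)^{\alpha_1}+\varrho^{k_n}\lesssim g^{\alpha_1}$. ∎

**Lemma D.2.** *There is a random variable $Z_0\in[0,3]$ with $\mathrm EZ_0\lesssim h^\gamma$ such that*
$$|\widehat\xi-\xi_0|\lesssim h^{\alpha\wedge1}+Z_0,\qquad|\widehat H-H_i|\lesssim h^{\beta'\wedge1}+Z_0.$$

*Proof.* Let $Z_0$ be the sum of the uniform deviations of $\widehat F$, $\bar N$ and $\bar R$ from their means. Symmetrization and the maximal inequality for sums of random signs give $\mathrm EZ_0\lesssim|\mathcal N|^{-1/2}\asymp h^\gamma$. The bounds for $\widehat F$ and $\widehat H$ follow from Hölder continuity.

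Before truncation at $s_1$, the error of $\widehat\Lambda(t)$ is
$$\int_0^t\frac{d(\bar N-\mathrm E\bar N)}{\widehat H}+\frac1{|\mathcal N|}\sum_{i\in\mathcal N}\int_0^t\frac{H_i}{\widehat H}\,d(\Lambda_i-\Lambda_0)+\int_0^t\Big(\frac{\mathrm E\bar R}{\widehat H}-1\Big)d\Lambda_0.$$
The first term is $O(Z_0)$ by integration by parts, since $1/\widehat H$ is bounded and monotone. The other two are $O(h^{\alpha_1\wedge1})$ and $O(Z_0)$. Truncation does not increase the error. ∎

**Lemma D.3.** *Regard $S_n$ as a function of the following free parameters: $\mathbf A\in\mathcal B$, $t\le\mathfrak t$, $y\in\mathbb R^M$, the vector $\widehat q=\{\widehat F(y_p)\}_p\in\prod_pV_p$, a nondecreasing right-continuous $\widehat\Lambda$ with values in $[0,s_1]$, and a nonincreasing left-continuous $\widehat H$ with values in $[p_0,1]$. Let $Z$ be the supremum of $|S_n-\mathbb ES_n|$ over these parameters. Then $\mathrm EZ\lesssim h^\gamma$.*

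*Proof.* Pointwise approximation reduces the supremum to a countable family, so $Z$ is measurable.

Let $k_i$ be the least $k\le k_n$ such that every channel of $i$ has, among its first $k$ stencils, one entirely at risk at time $\mathfrak t$. Set $k_i=k_n$ if there is no such $k$. Then $\mathbb P(k_i=k)\lesssim\varrho^k$.

The process $\psi_i\mathbb I(k_i=k)$ depends only on the observations $i+(j,0,\dots,0)$ with $0\le j\le c_2k$, for a constant integer $c_2$. Split $\mathcal N$ according to the first coordinate modulo $c_2k+1$. Within each class, these processes are independent.

On $\{k_i=k\}$, expression (2.5) is a sum of $O(k^2)$ products, each with boundedly many factors of size $O(k)$. The parameters enter through three kinds of quantities:

- derivatives of $\mathbf A$ of order at most $K+2$, evaluated at points $(\widehat\Lambda(T_j),\widehat q_p)$;
- the vector $\widehat q$;
- the $M+3$ monotone functions $\widehat\Lambda(T_j)$, $\widehat H(T_j)$, $\mathbb I(T_j\le t)$ and $\mathbb I(Y_{2j}\le y_p)$, which we denote generically by $\phi(j)$.

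Since $2K\ge K+3$, the derivatives in the first item are Lipschitz. For a constant $c_3$, we therefore have $|\psi_i|\lesssim k^{c_3}$ and, for any two parameter values,
$$|\psi_i-\psi_i'|\lesssim k^{c_3}\Big\{\|\mathbf A-\mathbf A'\|_{C^{K+2}}+|\widehat q-\widehat q'|+\sum_\phi\sum_j|\phi(j)-\phi'(j)|\Big\},$$
where $j$ runs over the $c_2k+1$ observations above.

Symmetrize within one class [16, Lemma 2.3.6], and condition on the data. Let $\mathfrak n_k$ be the number of its indices with $k_i=k$. Let $\mathbb Q$ be the empirical law of the observations attached to those indices. By Cauchy–Schwarz, the root mean square of $\psi_i-\psi_i'$ over these indices is at most a constant times
$$k^{c_3+1}\Big\{\|\mathbf A-\mathbf A'\|_{C^{K+2}}+|\widehat q-\widehat q'|+\sum_\phi\|\phi-\phi'\|_{L^2(\mathbb Q)}\Big\}.$$

The semimetric in braces has $\epsilon$-entropy $O(1/\epsilon)$, uniformly in $\mathbb Q$. For bounded monotone functions this is [16, Theorem 2.7.5]. For $\mathcal B$ it follows from the bound $O(\epsilon^{-2/\lambda})$ for a $C^\lambda$ ball in two variables [16, Theorem 2.7.1], with $\lambda=K-2\ge2$.

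The entropy integral is thus finite. Dudley's inequality [16, Corollary 2.2.8] bounds the conditional mean of the supremum of the symmetrized sum by $O(k^{c_3+1}\sqrt{\mathfrak n_k})$. Since $\mathrm E\mathfrak n_k\lesssim|\mathcal N|\varrho^k$, summing over the classes and over $k$ gives
$$\mathrm EZ\lesssim|\mathcal N|^{-1/2}\sum_{k\ge1}k^{c_3+2}\varrho^{k/2}\lesssim h^\gamma.\qquad∎$$
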